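# The Power of Revision in Generative Masked Language Modeling: Exponential Separations from Autoregression and Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative masked language model (GMLM) learns the conditional law of a token given all the others, and generates by repeatedly revising tokens. Its guarantees require a rapidly mixing Gibbs sampler. Autoregressive and diffusion models need no such condition, which suggests that they can do whatever a GMLM can. We show that this is false, assuming exponentially secure local pseudorandom generators.

For every $\delta>0$ we construct bounded-degree Markov random fields on $N$ bits with entropy at most $\delta N$. A GMLM learns them in polynomial time and samples them in $O(\log N)$ parallel steps. Yet every autoregressive model of size $2^{o(N)}$, in any fixed or adaptive order, has loss at least $(1-\delta)N$ bits, which is almost the loss of guessing. The same bound holds for the variational loss of every diffusion model that noises tokens independently. Against autoregression and masked diffusion, an exponential separation already holds for bounded-degree Ising models. Finally, one-way functions are both necessary and sufficient for a superpolynomial separation.

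## 1 Introduction

Autoregressive (AR) and diffusion models build a sequence by uncovering it gradually. Their networks must therefore make predictions from a partial or noisy view of the data. Generative masked language models take another route: they fit the conditionals of a few tokens given all the rest, and run a Gibbs sampler. Li et al. (2024) developed a theory of this paradigm, in which mixing matters twice:

1. *Training:* the statistical efficiency of masked prediction is controlled by a functional inequality for the Gibbs sampler.
2. *Inference:* the same inequality controls the number of revisions needed to produce a sample.

One motivation for GMLMs is that an AR model cannot revise what it has written. But the chain rule lets an AR model represent any distribution, whether or not a Gibbs sampler mixes, and diffusion models are universal in the same way. Any advantage of revision must therefore be computational. This leads to three questions:

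- **(Q1)** Is there a distribution that a small GMLM learns and samples quickly, but that no small AR model can fit in *any* order?
- **(Q2)** Can diffusion, with a well-chosen noising process, close such a gap?
- **(Q3)** Li et al. prove that larger masks are statistically better, and expect that they require larger models. How much larger?

**Our contributions.** We answer these questions in the regime most favorable to GMLMs, where the Gibbs sampler mixes as fast, up to a constant, as it does for independent tokens. The first three results assume exponentially secure local pseudorandom generators.

- **Revision can be exponentially more powerful than autoregression and diffusion** (Section 2.2). One family of bounded-degree models defeats every generation order and every token-wise noising process. The gap in loss is nearly one bit per binary token, the largest possible.
- **Masking more can cost exponentially more** (Section 2.3). On this family a constant-size rule predicts one masked token optimally. At a masking ratio such as 15%, every network of subexponential size is close to chance.
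- **Pairwise interactions suffice** against autoregression and masked diffusion (Section 2.4).
- **Some cryptographic assumption is unavoidable.** A superpolynomial separation exists if and only if one-way functions exist (Section 2.5).

## 2 Theoretical framework

### 2.1 Setup and notation

Tokens are bits. Logarithms and the entropy $H(p)$ are in base 2, and $h$ is the binary entropy function. We consider families of distributions $p$ on $\{0,1\}^N$, indexed by a parameter $n$. Statements about a family hold for all large $n$. The length $N$ is linear in $n$, except in Theorem 3, where it is polynomial.

**Definition 1 (Bounded models).** A family is *bounded* if $p(x)\propto\exp(\sum_A\phi_A(x_A))$, where the sizes of the sets $A$, the number of sets containing any position, and the values $|\phi_A|$ are all $O(1)$. It is a bounded *Ising* family if also $|A|\le2$.

**Definition 2 (Approximate tensorization of entropy; Caputo et al., 2015).** Let $\mathrm{Ent}\,f=\mathbb E f\ln f-\mathbb Ef\ln\mathbb Ef$. We say that $p$ satisfies $\mathrm{AT}(C)$ if, for all $f\ge0$,
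$$\mathrm{Ent}_p f\le C\sum_{i=1}^N\mathbb E_p\,\mathrm{Ent}(f\mid X_{-i}).$$

Product distributions satisfy $\mathrm{AT}(1)$. In the normalization of Li et al., the constant for single-token masks is $CN$. For bounded models with $C=O(1)$, the whole GMLM pipeline is efficient.

**Proposition 1 (GMLMs learn and sample).** *Let $p$ be a bounded family satisfying $\mathrm{AT}(O(1))$. With $\mathrm{poly}(N/\epsilon)$ samples and time, single-token pseudolikelihood yields conditionals that each read $O(1)$ tokens, together with a schedule of $O(\log(N/\epsilon))$ parallel steps. Each step resamples a set of tokens independently from these conditionals. With probability at least $1-\epsilon$, the output law of the resulting sampler is within total variation distance $\epsilon$ of $p$.*

The proof uses standard arguments and is in Appendix A. We next define the competing models.

**Definition 3 (Sequential models).** A *sequential model* has two parts.

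- A *noising scheme* gives each position $i$ and bit $b$ a law $W_i(\cdot\mid b)$ on streams $z_i=(z_{i,1},\dots,z_{i,T})$ over a finite alphabet, with $z_{i,T}=b$. Given $x$, the streams are independent: $W(z\mid x)=\prod_iW_i(z_i\mid x_i)$.
- A *predictor* reads the streams one symbol at a time. From the ordered *transcript* $\tau$ of positions and symbols read so far, it deterministically chooses an unfinished stream and a distribution for its next symbol.

Let $Q(\tau)$ be the product of the probabilities assigned to the symbols of $\tau$, and let $Q(z)$ be this product for the complete transcript. The *loss* is
$$\mathcal L(Q)=\mathbb E_{X\sim p,\ Z\sim W(\cdot\mid X)}\log\frac{W(Z\mid X)}{Q(Z)}.$$

The model has *size* $S\ge NT$ if circuits of size $S$ compute the chosen position and the predicted probability of a given symbol, sample from each $W_i(\cdot\mid b)$, and compute its prefix probabilities. Probabilities are represented as ratios of integers.

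The loss equals $H(p)$ plus the KL divergence between the true and predicted laws of $Z$. The definition includes the following models.

- For $T=1$ we get *AR models*, with any fixed or adaptive order. The loss is the cross-entropy $\mathbb E\log(1/Q(X))$.
- If $z_i$ is the forward noising trajectory of token $i$, listed in reverse, we get diffusion models, and $\mathcal L$ is the negative evidence lower bound (ELBO). This covers masked, uniform, block, and finite-precision Gaussian diffusion. Noise schedules may depend on the position and on the token's own value.

In *standard masked diffusion*, the unmasking times are drawn independently of the data, from the same law in training and generation. Its loss is then an average of AR losses, one for each choice of times.

### 2.2 Revising is (exponentially) better

**Assumption 1 (Exponentially secure local generators).** There are constants $c_0>0$ and $d$, and functions $G_n:\{0,1\}^n\to\{0,1\}^{2n}$ in which each output depends on at most $d$ inputs, with the following property. For all large $n$, no circuit of size $2^{c_0n}$ distinguishes $G_n$ of a uniform seed from a uniform string with advantage more than $2^{-c_0n}$.

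Applebaum (2017) studies generators of this kind and constructs them from exponentially hard, regular, local one-way functions. The usual candidates for local cryptography come from Goldreich (2000).

**Theorem 1 (Separation from autoregression and diffusion).** *Under Assumption 1, for every $\delta>0$ there are $c>0$ and a bounded family $p$ such that:*

1. *$p$ satisfies $\mathrm{AT}(O(1))$, and $H(p)\le\delta N$;*
2. *every sequential model of size at most $2^{cN}$ has $\mathcal L(Q)\ge(1-\delta)N$;*
3. *every AR model of size at most $2^{cN}$ has $D_{\mathrm{TV}}(p,Q)\ge1-2^{-cN}$.*

Guessing each bit gives loss $N$, and a lookup table of size $2^{O(N)}$ gives loss $H(p)+o(1)$. So the loss bound is optimal up to $\delta$, and the size bound is optimal up to $c$. By Proposition 1, a GMLM handles the same family with constant-size conditionals and $O(\log N)$ parallel steps.

### 2.3 Masking more is (computationally) worse

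Let $K$ be a uniformly random set of $k$ positions. A masked predictor $q$ outputs a distribution for each masked token. Its loss per masked token is $\frac1k\mathbb E\sum_{i\in K}\log(1/q_i(X_i\mid X_{-K}))$.

**Corollary 1 (The cost of large masks).** *For the family in Theorem 1, every masked predictor of size $2^{o(N)}$ has loss per masked token at least $1-\delta N/k$. The Bayes-optimal loss is at most $\delta N/(N-k+1)$.*

At any fixed masking ratio in $(0,1)$, and for small $\delta$, the visible tokens nearly determine each masked token, but no feasible network can use this information. The proofs of Theorem 1 and Corollary 1 are in Appendix C.

### 2.4 Ising models suffice

Ising models are the running example of Li et al., and their pseudolikelihood is convex. They already separate revision from autoregression.

**Theorem 2 (Separation for Ising models).** *Under Assumption 1, for every $\delta>0$ there are $c>0$ and a bounded Ising family $p$ such that:*

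1. *$p$ satisfies $\mathrm{AT}(O(1))$, and $H(p)\ge cN$;*
2. *every AR model and every standard masked diffusion model of size at most $2^{cN}$ has $\mathcal L(Q)\ge H(p)/\delta$;*
3. *every AR model of size at most $2^{cN}$ has $D_{\mathrm{TV}}(p,Q)\ge1-2^{-cN}$.*

This is not a formal consequence of Theorem 1. Reducing interactions to pairs introduces extra spins, and a model may choose to generate those first. The proof in Appendix D shows that, for suitable extra spins, this does not help.

### 2.5 One-way functions are necessary and sufficient

Here a one-way function is a polynomial-size circuit family that polynomial-size circuits invert with only negligible probability.

**Theorem 3 (The minimal assumption).**

*(a) If one-way functions exist, then for every $\delta>0$ there is a family $p$ that satisfies $\mathrm{AT}(N^\delta)$, has single-token conditionals computed by circuits of size $N^\delta$, and has $H(p)\le\delta N$. Every polynomial-size sequential model has $\mathcal L(Q)\ge(1-\delta)N$ on this family.*

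*(b) Conversely, suppose a family satisfies $\mathrm{AT}(\mathrm{poly}(N))$ and has polynomial-size single-token conditionals. If every polynomial-size left-to-right AR model has $\mathcal L(Q)\ge H(p)+1$, then one-way functions exist.*

The proof is in Appendix E. Part (b) is a short consequence of Impagliazzo and Luby (1989).

### 2.6 The construction

Fix a small $\beta\le1/64$ with $1/\beta$ a power of two, and put $L=32\beta^{-3}$ and $m=Ln$. Take a generator $G:\{0,1\}^n\to\{0,1\}^m$ and a matrix $M\in\mathbb F_2^{n\times m}$. Draw a uniform seed $s\in\{0,1\}^n$ and independent noise $\xi\sim\mathrm{Ber}(\beta)^m$, and set
$$y=G(s)\oplus\xi,\qquad u=s\oplus My,\qquad X=(u,y).\tag{1}$$

The map $(s,\xi)\mapsto(u,y)$ is a bijection, since $s=u\oplus My$. Hence the law $p$ of $X$ satisfies
$$p(u,y)=2^{-n}\prod_{i=1}^m\beta^{\xi_i}(1-\beta)^{1-\xi_i},\quad\text{where }\ \xi_i=y_i\oplus G_i(u\oplus My),\tag{2}$$
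and $H(p)=n+h(\beta)m$.

A Gibbs update sees the whole sequence, so it can compute the seed bits it needs. A sequential model passes through a stage at which most of $y$ is known and a $\beta$ fraction is still uncertain. We choose $M$ so that this remaining uncertainty hides the seed, wherever it lies. Up to that stage, the model is in effect predicting pseudorandom bits.

Call $G$ *$(S,\varepsilon)$-evasive* if every randomized circuit of size $S$ that accepts a uniform string with probability at most $2^{-n}$ accepts $G(s)$ with probability at most $\varepsilon$.

**Lemma 1 (The generator).** *Under Assumption 1, there are $c_1\in(0,1)$ and a $(2^{c_1n},2^{-c_1n})$-evasive $G$ in which each output depends on $O(1)$ inputs and each input affects $O(1)$ outputs.*

Define the *leakage* of $M$ by
$$\Lambda(M)=\max_{V\subseteq[m],\ |V|\ge\beta m}\ \sum_{a\in\mathbb F_2^n}(1-2\beta^2)^{|\mathrm{supp}(a^\top M)\cap V|}.$$

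**Lemma 2 (The matrix).** *For every $\gamma>0$ there is $M$ with $O(1)$ ones in each row and column and $\Lambda(M)\le2^{\gamma n}$. Without the sparsity requirement, there is $M$ with $\Lambda(M)\le1+8/\beta$.*

Let $P_s$ be the law of $X$ given the seed $s$. Let $F_s$ be the *simulated* law, in which $y=G(s)\oplus\xi$ and $u$ is uniform and independent of $y$. One can sample $F_s$ knowing only $G(s)$.

**Lemma 3 (Partial views hide the seed).** *Give each position $i$ a weight function $w_i:\{0,1\}\to[0,\infty)$. Suppose that at least $\beta m$ positions of $y$ satisfy $\min_bw_i(b)\ge\beta\,(w_i(0)+w_i(1))$. Then, for every $s$,*
$$\mathbb E_{P_s}\prod_iw_i(X_i)\le\Lambda(M)\ \mathbb E_{F_s}\prod_iw_i(X_i).$$

These lemmas are proved in Appendix B.

**Remark (Scope).** The bounds do not apply to models with discarded scratch tokens or unrestricted latent variables, which can run (1) directly. For diffusion models and randomized orders, we bound the variational loss, not the divergence of the final output law. These can differ greatly (Wu, 2026; Li, Jin and Wei, 2026). The degrees in our constructions are constant but large, and we make no claim about natural language.

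## 3 Related works

The closest work is that of Ghio et al. (2024). Using methods of statistical physics, they predict regimes of spin-glass models in which Monte Carlo sampling succeeds while diffusion and autoregression encounter a phase transition. Theorem 1 proves a separation of this kind, for different models, and it holds against every order and every token-wise noising process.

Lin et al. (2021) separate AR models from efficiently computable unnormalized scores, using worst-case prefixes and without requiring a fast sampler. Montanari and Vu (2025) give an easily sampled distribution whose Gaussian denoiser is conjecturally intractable. Kim et al. (2025) exhibit hard masked-prediction problems for distributions that still have an easy generation order. Jiang et al. (2025) show that revision reduces the number of steps needed by $\mathsf{AC}^0$ decoders, on a parity distribution that has a small AR model. Risteski and Vuong (2026) construct Ising models that are hard to learn to sample. Ours are easy to learn to sample, so the hardness belongs to the model class.

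Separations between generating and evaluating distributions go back to Kearns et al. (1994). Gaps in next-bit loss for a fixed order are studied as next-block pseudoentropy (Haitner et al., 2010; Vadhan and Zheng, 2012).

The shape of (1) is that of OAEP (Bellare and Rogaway, 1994), used as an all-or-nothing transform (Rivest, 1997; Boyko, 1999). Our addition is a sparse, noisy version that both mixes optimally and remains hidden from adaptive noisy reads. Lemma 2 is a Johnson-bound argument of the kind used in approximate list decoding of XOR codes (Trevisan, 2003). The extra spins in Theorem 2 follow the universal approximation gadget for restricted Boltzmann machines (Le Roux and Bengio, 2008).

## 4 Conclusion

Rapid mixing makes a bounded model easy for a GMLM, but it does not make the distribution's partial or noisy views easy to predict. Under Assumption 1 the difference can be exponential, whatever the order or the token-wise noise. Two questions remain open: whether Theorem 2 extends to all sequential models, and whether optimal mixing can be achieved from one-way functions alone.

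## References

- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS, 2017.
- M. Bellare, P. Rogaway. Optimal asymmetric encryption. EUROCRYPT, 1994.
- V. Boyko. On the security properties of OAEP as an all-or-nothing transform. CRYPTO, 1999.
- P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse, 2015.
- P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
- I. Haitner, O. Reingold, S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. STOC, 2010.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
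- R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.
- R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.
- H. Jiang, N. Haghtalab, L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
- J. Kim, K. Shah, V. Kontonis, S. Kakade, S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML, 2025.
- N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. Neural Comput., 2008.
- D. Li, B. Jin, X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.
- Y. Li, A. Kirchmeyer, A. Mehta, Y. Qin, B. Dadachev, K. Papineni, S. Kumar, A. Risteski. Promises and pitfalls of generative masked language modeling: Theoretical framework and practical guidelines. ICML, 2024.
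- C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.
- A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv preprint, 2025.
- A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- R. Rivest. All-or-nothing encryption and the package transform. FSE, 1997.
- L. Trevisan. List-decoding using the XOR lemma. FOCS, 2003.
- S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC, 2012.
- T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

# Supplementary Material

## A Proof of Proposition 1: GMLMs learn and sample

In a bounded family, each single-token conditional depends on at most $\Delta=O(1)$ neighboring positions and takes values in $[b,1-b]$ for a constant $b>0$.

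**Step 1: mixing.** Let $\nu$ have density $f$ with respect to $p$. Resampling position $i$ decreases $D_{\mathrm{KL}}(\nu,p)$, measured in nats, by exactly $\mathbb E_p\mathrm{Ent}(f\mid X_{-i})$. Start at the all-zero string, whose divergence is $O(N)$, and draw a sequence of $t$ uniform positions. By $\mathrm{AT}(C)$, the final divergence, averaged over the sequence, is at most $O(N)(1-1/(CN))^t$.

Take $t=O(N\log(N/\epsilon))$. By the inequalities of Markov and Pinsker, all but an $\epsilon/3$ fraction of sequences give total variation error at most $\epsilon/2$.

**Step 2: parallel steps.** Call a subsequence of updates a *chain* if its consecutive positions are equal or neighboring. The expected number of chains of length $k$ is at most
$$\binom tk\Big(\frac{\Delta+1}N\Big)^{k-1}\le N\Big(\frac{et(\Delta+1)}{kN}\Big)^k.$$
This is at most $\epsilon/3$ for some $k=O(\log(N/\epsilon))$.

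Group the updates by the length of the longest chain ending at them. Each group consists of distinct, non-neighboring positions, so it is a product transition. Updates at non-neighboring positions commute, so running the groups in order gives the same law as the original sequence.

**Step 3: learning.** For each $i$, minimize the empirical log-loss over predictors that read at most $\Delta$ other positions and take values in an $\eta$-grid of $[b,1-b]$. There are $\mathrm{poly}(N/\eta)$ such predictors, and one of them has excess risk $O(\eta^2)$. By Hoeffding's inequality, polynomially many samples ensure that all $N$ minimizers have excess risk $O(\eta^2)$, except with probability $\epsilon/3$.

Every pattern on $2\Delta$ positions has probability at least $b^{2\Delta}$. Pinsker's inequality therefore gives error $O(\eta)$ on *every* input. Coupling the learned and exact samplers adds total variation error $O(t\eta)$, which is at most $\epsilon/2$ for a suitable inverse-polynomial $\eta$. ∎

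We will verify the hypothesis of Proposition 1 with the following lemma.

**Lemma 4 (Local functions of independent variables mix optimally).** *Let $X\sim p$ be a function of independent variables $\omega_1,\omega_2,\dots$. Suppose each $X_i$ depends on at most $D$ of them, and each $\omega_k$ affects a set $B_k$ of at most $D$ positions. If all single-token conditionals are at least $b$, then $p$ satisfies $\mathrm{AT}(Db^{-D})$.*

*Proof.* Entropy tensorizes over independent variables, and $X_{-B_k}$ is a function of $\omega_{-k}$. Conditioning on less can only increase the expected entropy, so
$$\mathrm{Ent}_pf\le\sum_k\mathbb E\,\mathrm{Ent}(f\mid\omega_{-k})\le\sum_k\mathbb E\,\mathrm{Ent}(f\mid X_{-B_k}).$$

Given $X_{-B_k}$, any two probabilities on the block have ratio at most $b^{-D}$. We compare with the uniform law on the block, following Holley and Stroock (1987). Both $\mathrm{Ent}f$ and $\mathbb E\,\mathrm{Ent}(f\mid X_{-i})$ are infima of $\mathbb E[f\ln(f/g)-f+g]$, over positive constants $g$ and over positive functions $g(X_{-i})$, respectively. The integrand is nonnegative, and the uniform law satisfies $\mathrm{AT}(1)$. Hence
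$$\mathbb E\,\mathrm{Ent}(f\mid X_{-B_k})\le b^{-D}\sum_{i\in B_k}\mathbb E\,\mathrm{Ent}(f\mid X_{-i}).$$
Summing over $k$ counts each position at most $D$ times. ∎

## B Proofs of Lemmas 1–3: The ingredients of the construction

### B.1 Proof of Lemma 1

Compose $G_n,G_{2n},\dots,G_{m/2}$. The result has $m$ outputs, each depending on at most $d'=d^{\log L}$ inputs. Put $c'=\min(c_0,1)/2$. By a hybrid argument, circuits of size $2^{c'n}$ distinguish its output from uniform with advantage at most $2^{-c'n}$. The same holds for randomized circuits, by fixing their coins.

At most $c'n/4$ inputs affect more than $4d'L/c'$ outputs. Define $G$ by replacing these inputs with zeros before evaluating. This multiplies the probability of any output by at most $2^{c'n/4}$.

Consider a circuit of size $2^{c'n}$ that accepts a uniform string with probability at most $2^{-n}$. It accepts $G(s)$ with probability at most $2^{c'n/4}(2^{-n}+2^{-c'n})\le2^{-c'n/2}$. Take $c_1=c'/2$. ∎

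### B.2 Proof of Lemma 2

**Step 1: almost orthogonal codewords.** Choose $\rho\in(0,1/2)$ with $\rho+h(\rho)<\gamma$, and an integer $k$ with $(1-\rho)^k\le\beta/16$. Draw the columns of $M$ independently. Each column is a sum of $k$ independent vectors, each of which is zero with probability $1/2$ and a uniform unit vector otherwise.

For $a\in\mathbb F_2^n$, let $v_a\in\{\pm1\}^m$ have entries $(-1)^{(a^\top M)_i}$. These entries are independent, with mean $(1-|a|/n)^k$. By Hoeffding's inequality, their average deviates from its mean by more than $\beta/16$ with probability at most $2e^{-m\beta^2/512}\le2e^{-n}$. A union bound over $a$ gives a matrix with
$$|\langle v_a,v_{a'}\rangle|\le\beta m/8\qquad\text{whenever }|a\oplus a'|\ge\rho n.\tag{3}$$

**Step 2: few codewords are light on $V$.** Fix $V$ with $|V|\ge\beta m$. Call $a$ *light* if $|\mathrm{supp}(a^\top M)\cap V|<|V|/4$. In that case $\langle v_a,1_V\rangle>|V|/2$. For $r$ light vectors at pairwise distance at least $\rho n$, Cauchy–Schwarz and (3) give
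$$\frac{r^2|V|^2}4<|V|\,\Big\|\sum_a v_a\Big\|^2\le|V|\,m\Big(r+\frac{r^2\beta}8\Big).$$
Thus $r<8/\beta$. So fewer than $8/\beta$ Hamming balls of radius $\rho n$ cover all light vectors.

Every other vector contributes at most $e^{-\beta^3m/2}\le2^{-n}$ to the sum defining $\Lambda$. Therefore $\Lambda(M)\le1+(8/\beta)2^{h(\rho)n}$.

**Step 3: sparse rows.** Columns have at most $k$ ones, so at most $\rho n$ rows have more than $kL/\rho$ ones. Replace these rows by zero. This has the same effect as zeroing those coordinates of $a$, a map that is at most $2^{\rho n}$-to-one. The leakage grows by at most this factor, so it is at most $2^{\gamma n}$ for large $n$.

For the second claim, take uniform columns. Then (3) holds for all $a\ne a'$, and Step 2 gives $\Lambda(M)\le1+8/\beta$. ∎

### B.3 Proof of Lemma 3

The law $P_s$ is $F_s$ conditioned on the event $u\oplus My=s$, which has probability $2^{-n}$. If the expectation under $F_s$ vanishes, so does the one under $P_s$. Otherwise their ratio is $2^n\nu(u\oplus My=s)$, where $\nu\propto F_s\prod_iw_i$ is a product distribution.

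Let $V$ be the set of positions in the hypothesis. For $i\in V$, both the odds under $F_s$ and the ratio of weights lie between $\beta/(1-\beta)$ and its inverse. Each value of $y_i$ therefore has $\nu$-probability at least $\beta^2$, and $|\mathbb E_\nu(-1)^{y_i}|\le1-2\beta^2$. Fourier inversion gives
$$2^n\nu(u\oplus My=s)=\sum_a\mathbb E_\nu(-1)^{a\cdot(s\oplus u\oplus My)}\le\sum_a(1-2\beta^2)^{|\mathrm{supp}(a^\top M)\cap V|}\le\Lambda(M).\qquad∎$$

## C Proof of Theorem 1: Separation from autoregression and diffusion

The main estimate does not require $G$ or $M$ to be sparse.

**Proposition 2.** *There is an absolute constant $C_0$ such that the following holds. Let $p$ be given by (1), with $N=n+m$, and let $G$ be $(S^{C_0},\varepsilon)$-evasive. Then every sequential model of size $S$ has*
$$\mathcal L(Q)\ge\big(1-6\beta\log(1/\beta)-\Lambda(M)\varepsilon\big)N-2.$$
*Every AR model of size $S$ has $Q(X)<2^{n-(1-\beta)m}$ with probability at least $1-\Lambda(M)\varepsilon$ over $X\sim p$.*

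*Proof.* For a transcript $\tau$, let $\tau_i$ be the part of stream $i$ that has been read. The predictor chooses positions deterministically, so a transcript consistent with its choices has probability $W(\tau\mid x)=\prod_iW_i(\tau_i\mid x_i)$ given $x$. Write $P(\tau)$ for its probability when $X\sim p$, and $U(\tau)$ for its probability when $X$ is uniform. Put
$$\mu_i(b)=\frac{W_i(\tau_i\mid b)}{W_i(\tau_i\mid0)+W_i(\tau_i\mid1)}.$$

Call a position of $y$ *uncertain* if $\min_b\mu_i(b)\ge\beta$. The number of uncertain positions starts at $m$, ends at $0$, and changes by at most one per read. From now on, $\tau$ is the transcript at the first time this number equals $\beta m$.

No stopped transcript is a prefix of another, so $\sum_\tau Q(\tau)\le1$. Given $X$ and $\tau$, the expected loss incurred after stopping is a KL divergence, and is nonnegative. Hence
$$\mathcal L(Q)\ge\mathbb E\log\frac{W(\tau\mid X)}{U(\tau)}-\mathbb E\log\frac{Q(\tau)}{U(\tau)}.\tag{4}$$

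**Step 1: the model barely improves on uniform data.** Let $\mathcal B$ be the event $Q(\tau)\ge2^nU(\tau)$. Consider the following test of a string $g\in\{0,1\}^m$:

1. Draw a uniform $u$ and noise $\xi$, and set $x=(u,g\oplus\xi)$.
2. Draw the streams of $x$ and run the predictor until it stops.
3. Accept if $\mathcal B$ holds.

This test has size polynomial in $S$. If $g$ is uniform, then $\tau$ has law $U$, and the test accepts with probability at most $2^{-n}\sum_\tau Q(\tau)\le2^{-n}$. If $g=G(s)$, then $x\sim F_s$. Evasiveness therefore gives $\mathbb E_sF_s(\mathcal B)\le\varepsilon$.

Apply Lemma 3 to each stopped transcript, with $w_i(b)=W_i(\tau_i\mid b)$. It gives $P_s(\tau)\le\Lambda(M)F_s(\tau)$, and so
$$P(\mathcal B)\le\Lambda(M)\varepsilon.\tag{5}$$

Since $P(\tau)\le2^NU(\tau)$, we always have $\log(Q/U)\le n+N1_{\mathcal B}+(\log(Q/P))_+$. The last term has mean at most $\log e\cdot\mathbb E[Q/P]<2$. Thus
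$$\mathbb E\log\frac{Q(\tau)}{U(\tau)}\le n+\Lambda(M)\varepsilon N+2.\tag{6}$$

**Step 2: the transcript reveals almost all of $X$.** Put $r_i=1/\mu_i(X_i)$, so that
$$\log\frac{W(\tau\mid X)}{U(\tau)}=N-\sum_i\log r_i.$$
Let $r_i^*$ be the largest value of $1/\mu_i(X_i)$ over all prefixes of stream $i$. Given $X$, the quantity $1/\mu_i(X_i)-1$ is a likelihood ratio along that stream. It is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives $\Pr(r_i^*\ge\lambda)\le2/\lambda$ for $\lambda\ge2$. Integrating,
$$\mathbb E\big[\log r_i^*\cdot1\{r_i^*>1/\beta\}\big]\le2\beta\log(1/\beta)+3\beta.$$

This bounds the contribution of positions with $r_i>1/\beta$. The other positions are of two kinds.

- A position of $y$ that is not uncertain has $\mu_i(X_i)>1-\beta$, so $\log r_i\le2\beta$.
- The remaining positions number at most $n+\beta m\le2\beta N$, and each has $\log r_i\le\log(1/\beta)$.

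Altogether, $\mathbb E\sum_i\log r_i\le(4\beta\log(1/\beta)+5\beta)N$. Combining this with (4), (6), $n\le\beta N$ and $\log(1/\beta)\ge6$ proves the loss bound.

**Step 3: AR models.** When $T=1$, the stopped transcript contains $(1-\beta)m$ bits of $y$, so $U(\tau)\le2^{-(1-\beta)m}$. Since $Q(X)\le Q(\tau)$, the last claim follows from (5). ∎

**Proof of Theorem 1.** Choose $\beta$ with $7\beta\log(1/\beta)\le\delta$. Take $G$ from Lemma 1, and the sparse $M$ from Lemma 2 with $\gamma=c_1/2$.

By (2), $p$ is bounded and $H(p)\le(\beta+h(\beta))N\le\delta N$. By (1), Lemma 4 applies with the coordinates of $(s,\xi)$ as independent variables. This proves part 1. Proposition 2, with $\Lambda(M)\varepsilon\le2^{-c_1n/2}$, proves part 2.

For part 3, let $\mathcal A$ be the set of strings with $|\xi|\le2\beta m$ and $Q(x)<2^{n-(1-\beta)m}$. A Chernoff bound and Proposition 2 give $p(\mathcal A)\ge1-2^{-\Omega(N)}$. Since $|\mathcal A|\le2^{n+h(2\beta)m}$, we also have $Q(\mathcal A)\le2^{-\Omega(N)}$. ∎

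**Proof of Corollary 1.** Fix $K$. Consider the AR model that first guesses the positions outside $K$ uniformly, and then predicts those in $K$ using $q$. By Theorem 1, the loss on $K$ is at least $(1-\delta)N-(N-k)=k-\delta N$. Average over $K$.

For the Bayes loss, let $H_j$ be the average entropy of a random token given $j$ other random tokens. This sequence is nonincreasing, and $H_0+\dots+H_{N-1}=H(p)$. Hence $H_{N-k}\le H(p)/(N-k+1)$. ∎

## D Proof of Theorem 2: Separation for Ising models

Choose $\beta$ with $2/L+h(\beta)\le\delta/3$, and take $G$ from Lemma 1. Next choose $\gamma<1/2$ with $Lh(\gamma)+\gamma\le c_1/2$, and take the sparse $M$ from Lemma 2. Let $p_0$ be the law (2). We call its positions *base* positions.

**Step 1: the Ising model.** Write $p_0(x)\propto\prod_{i=1}^m\psi_i(x_{\Gamma_i})$, where $\psi_i$ takes values in $\{\beta,1-\beta\}$. Assign each factor $i$ a row $j(i)$ of $M$, using every row exactly $L$ times. Enlarge $\Gamma_i$ to contain the positions of $y$ in the support of that row. The sets $\Gamma_i$ still have size at most a constant $D$, and each position lies in $O(1)$ of them.

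Add a spin $\sigma_{i,v}\in\{0,1\}$ for each $i$ and each $v\in\{0,1\}^{\Gamma_i}$. The total number of spins is $N=\Theta(n)$. For a small constant $\kappa>0$, define
$$p(x,\sigma)\propto\prod_{i,v}\Big(\lambda_{i,v}\,\kappa^{2\,\mathrm{dist}(x_{\Gamma_i},v)-1}\Big)^{\sigma_{i,v}},$$
where $\mathrm{dist}$ is Hamming distance. This distance is affine in $x$, so $p$ is an Ising model. Summing out $\sigma$ gives $p_0$, provided that
$$(\kappa+\lambda_{i,v})\prod_{v'\ne v}\Big(1+\lambda_{i,v'}\,\kappa^{2\,\mathrm{dist}(v,v')-1}\Big)=\psi_i(v)\qquad\text{for all }i,v.$$

At $\kappa=0$ this polynomial system has the solution $\lambda_{i,v}=\psi_i(v)$, with identity Jacobian. There are finitely many possible functions $\psi_i$. The implicit function theorem thus gives solutions in $[\beta/2,1]$ for all small $\kappa$, uniformly in $n$. So $p$ is a bounded Ising family.

Given $x$, the new spins are independent, and $\sigma_{i,v}$ is a function of $x_{\Gamma_i}$ and a fresh random variable. Lemma 4 gives $\mathrm{AT}(O(1))$.

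Let $\hat\sigma_{i,v}(x)=1\{x_{\Gamma_i}=v\}$. Given $x$, each spin differs from $\hat\sigma_{i,v}(x)$ with probability at most $\zeta=2\kappa/\beta$. Since $N/n$ does not depend on $\kappa$, we can fix $\kappa$ so that $\zeta<1/4$ and $h(2\zeta)N\le c_1n/4$. Then
$$n\le H(p)\le2n+h(\beta)m\le\delta m/3.\tag{7}$$

**Step 2: only a few factors are hit.** Put $\ell=m/2-n$. We show in Steps 2 and 3 that every AR model of size $2^{c'n}$, for a small enough $c'>0$, satisfies
$$\Pr_{x\sim p_0}\big[Q(x,\hat\sigma(x))\ge2^{-\ell}\big]\le2^{-c_1n/2}.\tag{8}$$

Run the model on $(x,\hat\sigma(x))$. Say that factor $i$ is *hit* when some $\sigma_{i,v}$ is read and equals $1$. Let $R$ consist of the base positions read directly, together with the sets $\Gamma_i$ of all hit factors. The transcript determines $R$ and $x_R$.

Stop when $R$ first contains at least $m/2$ positions of $y$. The set $V$ of the other positions of $y$ then has size at least $m/2-D\ge\beta m$.

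If factor $i$ was hit, row $j(i)$ vanishes on $V$. If $k$ rows vanish on $V$, the definition of leakage gives $\Lambda(M)\ge2^k$, so $k\le\gamma n$. Hence at most $L\gamma n=\gamma m$ factors are hit.

**Step 3: fix the set of hit factors.** For a fixed $I\subseteq[m]$, define a transcript $\tau_I(x)$ as follows. Answer reads of base positions by $x$, reads of $\sigma_{i,v}$ with $i\in I$ by $\hat\sigma_{i,v}(x)$, and all other reads by $0$. Use the same stopping rule. Call the transcript *valid* if its set of hit factors is exactly $I$ and its $Q$-probability is at least $2^{-\ell}$.

If the event in (8) occurs and $I$ is the set of factors hit in Step 2, then $\tau_I(x)$ equals the transcript of Step 2. In particular, it is valid.

Let $\tau$ be a valid value of $\tau_I$. Since $\Gamma_i\subseteq R$ for all $i\in I$, every answer in $\tau$ is a function of $x_R$. Conversely, $\tau$ determines $x_R$. So $\{x:\tau_I(x)=\tau\}$ is a subcube, which fixes at least $m/2$ positions and leaves at least $\beta m$ positions of $y$ free. Applying Lemma 3 to the indicator of each such subcube gives
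$$P_s(\tau_I\text{ is valid})\le2^{\gamma n}F_s(\tau_I\text{ is valid}).$$

Now test a string $g$ by drawing $u$ and $\xi$ and accepting if $\tau_I(u,g\oplus\xi)$ is valid. Valid transcripts are prefix-free, so there are at most $2^\ell$ of them. For uniform $g$ the test therefore accepts with probability at most $2^{\ell-m/2}=2^{-n}$. Evasiveness gives $\mathbb E_sF_s(\tau_I\text{ is valid})\le2^{-c_1n}$.

There are at most $2^{h(\gamma)m}$ sets $I$ of size at most $\gamma m$. The probability in (8) is thus at most $2^{h(\gamma)m+\gamma n-c_1n}\le2^{-c_1n/2}$.

**Step 4: noisy spins.** Let $E$ be the set of spins at which $\sigma$ differs from $\hat\sigma(x)$. We have $|E|\le2\zeta N$ except with probability $e^{-\zeta N/3}$.

For each fixed $E$, the map $(x,\sigma)\mapsto Q(x,\sigma\oplus1_E)$ is again an AR model, of size larger by at most $\mathrm{poly}(N)$. Apply (8) to each of the at most $2^{c_1n/4}$ sets $E$ with $|E|\le2\zeta N$. A union bound gives
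$$\Pr_p\big[Q(x,\sigma)\ge2^{-\ell}\big]\le e^{-\zeta N/3}+2^{-c_1n/4}.\tag{9}$$

Thus $\mathcal L(Q)\ge(1-o(1))\ell\ge m/3\ge H(p)/\delta$, by (7). Averaging over unmasking times gives the same bound for standard masked diffusion.

Finally, the configurations with $|\xi|\le2\beta m$ and $|E|\le2\zeta N$ have $p$-mass $1-2^{-\Omega(N)}$. Their number is at most $2^{2n+h(2\beta)m}\le2^{\ell-m/5}$. Together with (9), this proves the total variation bound as in Theorem 1. ∎

## E Proof of Theorem 3: One-way functions are necessary and sufficient

### E.1 Sufficiency

One-way functions yield polynomial-size pseudorandom generators of any linear stretch (Håstad et al., 1999). Such a $G$ is $(S,o(1))$-evasive for every polynomial $S$. Take the dense $M$ from Lemma 2, and let $p_0$ be the law (2) on $N_0=n+m$ bits. By Proposition 2, every polynomial-size sequential model has loss on $p_0$ at least
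$$(1-7\beta\log(1/\beta))N_0.\tag{10}$$
The Gibbs sampler for $p_0$ may be slow. We repair this by placing a little mass on paths between its typical strings.

**Step 1: adding paths.** Let $\omega=(s,\xi)$, and write $X(\omega)$ for the string (1). Let $\omega^k$ be $\omega$ with coordinate $k$ flipped. Append a register of $n$ bits. Define a path $\chi_{k,0}(\omega),\dots,\chi_{k,\ell}(\omega)$ from $(X(\omega),0)$ to $(X(\omega^k),0)$, with $\ell=N_0+2n$, in three phases:

1. Write $s$ into the register, one bit at a time.
2. Overwrite $X(\omega)$ with $X(\omega^k)$, one bit at a time.
3. Erase the register, one bit at a time.

Let $p_1$ be the following mixture. With probability $1-\beta$, output $(X(\omega),0)$. Otherwise output $\chi_{k,t}(\omega)$ for uniform $k$ and $t$.

Given $k$ and $t$, we can efficiently recover $\omega$ from $\chi_{k,t}(\omega)$. In the first and third phases, invert (1). In the second phase, the register and $k$ give the seeds of both endpoints, and then each bit of $y$ gives the corresponding bit of $\xi$. To compute $p_1$ at a string, we recover the candidate $\omega$ for each $(k,t)$, check it, and add the probabilities. So $p_1$ and its conditionals have polynomial-size circuits.

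**Step 2: mixing.** For a function $f$, let $\mathcal E(f)=\sum_i\mathbb E_{p_1}\mathrm{Var}(f\mid X_{-i})$. Summing over edges of the cube,
$$\sum_{\{x,x'\}}\min(p_1(x),p_1(x'))\,(f(x)-f(x'))^2\le2\mathcal E(f).$$

The law of each $\chi_{k,t}$ is at most $A\,p_1$, where $A=N_0(\ell+1)/\beta$. Hence $\mathbb E(f(\chi_{k,t+1})-f(\chi_{k,t}))^2\le4A\mathcal E(f)$. By Cauchy–Schwarz, for all $k$ and $t$,
$$\mathbb E\big(f(\chi_{k,t})-f(\chi_{k,0})\big)^2\le4A\ell^2\mathcal E(f).\tag{11}$$

The Efron–Stein inequality and (11) with $t=\ell$ bound the variance of $f(X(\omega),0)$ by $4A\ell^2N_0\mathcal E(f)$. Comparing a sample of $p_1$ with the start of its path, and using (11) again, gives
$$\mathrm{Var}_{p_1}f\le8A\ell^2(N_0+1)\,\mathcal E(f).$$

For a distribution with smallest positive mass $p_*\le1/2$, we have $\mathrm{Ent}f\le O(\log(1/p_*))\mathrm{Var}\sqrt f$ (Diaconis and Saloff-Coste, 1996, Appendix). For $p_1$ we have $\log(1/p_*)=O(n)$. Also, $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$ under any distribution: when $\mathbb Ef=1$, Jensen's inequality gives $\mathrm{Ent}f\ge-2\ln\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$. Applying the variance bound to $\sqrt f$ shows that $p_1$ satisfies $\mathrm{AT}(n^{O(1)})$.

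Let $p$ be the product of $J=n^B$ copies of $p_1$, so that $N=J(N_0+n)$. Entropy tensorizes over the copies, so the AT constant is unchanged. For a large constant $B$, both this constant and the size of the conditionals are at most $N^\delta$.

**Step 3: the loss.** The loss of a sequential model is a sum over reads. Given $X$, the mixture labels and the past, each term has a KL divergence as its expectation. We may therefore discard all reads of registers, and all reads in copies drawn from the second mixture component.

Fix one copy and condition on its being drawn from the first component. Its first $N_0$ bits have law $p_0$ and are independent of all other bits. Fix the streams of all other bits and hard-wire them into the predictor. The result is a polynomial-size sequential model for $p_0$, so (10) applies. Summing over copies,
$$\mathcal L(Q)\ge J(1-\beta)(1-7\beta\log(1/\beta))N_0.$$

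Also, $H(p)\le J\,(1+n+h(\beta)m+\beta(N_0+n))$. For small enough $\beta$, these two bounds give $\mathcal L(Q)\ge(1-\delta)N$ and $H(p)\le\delta N$. ∎

### E.2 Necessity

Start the Gibbs sampler at a most likely string, which has probability at least $2^{-N}$. By the entropy decay in Appendix A, a polynomial-size circuit $X(\omega)$ samples $p$ within total variation distance $2^{-N}$. Define $f(\omega,i)=(i,X(\omega)_{<i})$, with $i$ uniform in $[N]$.

We use the following theorem of Impagliazzo and Luby (1989). Suppose that no efficient algorithm, given $f(w)$ for a random $w$, produces $w'$ such that $(w',f(w))$ is within a fixed inverse-polynomial distance of $(w,f(w))$. Then one-way functions exist. The reduction is black-box, so it applies to circuit families.

It thus suffices to rule out such an inverter with error $\eta=N^{-2}$. Given one, apply it to $(i,x_{<i})$ and output bit $i$ of the string generated by the resulting $\omega'$. The probability of outputting $1$ differs from $p(X_i=1\mid x_{<i})$ by $O(\eta)$, on average over $i$ and $x\sim p$.

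Estimate this probability to within $\eta$ by repetition. With polynomially many repetitions, one fixed choice of coins works for all $i$ and all prefixes. Clip the estimates to $[\eta,1-\eta]$. This defines a polynomial-size left-to-right AR model.

For $r\in[\eta,1-\eta]$, convexity in $r'$ gives
$$D_{\mathrm{KL}}(\mathrm{Ber}(r'),\mathrm{Ber}(r))\le2|r'-r|\log(1/\eta).$$
The model therefore has $\mathcal L(Q)-H(p)=O(N\eta\log(1/\eta))<1$ for large $N$. This contradicts the hypothesis, so no such inverter exists, and one-way functions exist. ∎
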